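\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\rl}{\underline r}
\newcommand{\ru}{\overline r}

\title{Exponential Convergence of the Sinkhorn Algorithm with Regime Switching:\\ A Proof by Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Eichinger, Kazeykina, Ren and Wang \cite{EKRW} that the Sinkhorn algorithm for the Schr\"odinger bridge with regime switching converges exponentially in relative entropy. We divide the iterates by the optimal potentials and follow only the means of the quotients. One application of Jensen's inequality bounds the entropy by the product of two consecutive means, minus one. A second shows that this number shrinks by a fixed factor at each half-step. The constants are explicit, and the smoothness and Talagrand hypotheses of \cite{EKRW} are not needed. The same proof covers the case of an unobserved terminal regime.
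\end{abstract}

\section{Introduction}

A Schr\"odinger bridge is the path law that has given initial and terminal distributions and, subject to this, has least relative entropy with respect to a reference process. The problem goes back to Schr\"odinger's work of 1931; see \cite{Leonard} for a survey. In the regime-switching model studied in \cite{EKRW}, the reference process lives on $E=\mathbb R^d\times\{1,\dots,m\}$. Its first component diffuses with coefficients selected by the second, which jumps at random times. At the terminal time one prescribes either the law of the whole state or only that of its continuous component.

Both versions reduce to an entropic optimal transport (EOT) problem for the endpoints, which can be solved by the Sinkhorn algorithm \cite{Sinkhorn}. The main result of Eichinger, Kazeykina, Ren and Wang \cite[Theorem~2.12]{EKRW} states that, for compactly supported marginals and under regularity hypotheses, the algorithm converges exponentially in relative entropy. Following \cite{CCGT}, they derive a stability estimate from semiconcavity of the potentials and a Talagrand inequality. They then combine it with monotonicity properties of the algorithm and with Eckstein's theorem on exponential convergence in total variation \cite{Eckstein}.

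Their hypotheses make the cost bounded on the supports, and for bounded costs several other routes to exponential convergence are known. The classical one \cite{FL,CGP} uses Hilbert's projective metric, which dominates the entropy, and rests on Birkhoff's contraction theorem \cite{Birkhoff}. That theorem can be avoided by differentiating the logarithmic Sinkhorn map along a segment of potentials and comparing the resulting Gibbs measures in total variation \cite{Vialard,MT}. Carlier \cite{Carlier} bounds the iterates uniformly and analyses coordinate descent through strong convexity. Akyildiz, Del Moral and M\'iguez \cite[Theorem~2.2]{ADM} obtain the entropy estimate from the Dobrushin coefficients of the time-dependent Markov kernels that the algorithm generates. Exponential convergence for bounded costs is therefore known, and the contribution of the present paper is the proof.

The closest earlier argument is that of He \cite{He}, for doubly stochastic matrix scaling. There the iteration is written relative to the optimal scaling, and the potential $\langle v^2\rangle\langle v^{-2}\rangle-1$ of the relative scaling vector $v$ is shown to contract, where $\langle\cdot\rangle$ denotes the mean. This uses the arithmetic--harmonic mean inequality, the spectral gap of the limit matrix and a further inequality between first and second moments. The potential is then converted into a marginal error. Our proof shares with \cite{He} the change of variables and the idea of treating $v$ and $1/v$ together. It also uses Doeblin's classical device of splitting off a constant from a Markov kernel.

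The simplification comes from working with first moments. The mean of the reciprocal of a relative iterate is \emph{equal} to the mean of the preceding one. Jensen's inequality then gives a closed recursion for the successive means $s_0,s_1,s_2,\dots$, namely
\[
s_{k+1}\le\frac{\eps}{s_k}+(1-\eps)s_{k-1},
\qquad\text{that is,}\qquad
s_ks_{k+1}-1\le(1-\eps)(s_{k-1}s_k-1),
\]
and the numbers $s_ks_{k+1}-1$ bound the entropies directly. No metric on the potentials, contraction theorem, differentiation or spectral estimate is involved, and no bound on the iterates uniform in time has to be proved. The stability estimates of \cite{EKRW} are bypassed, and we do not reprove them.

Section~\ref{sec:setting} describes the model and states the results. Section~\ref{sec:proof} contains the whole convergence proof, and Section~\ref{sec:partial} applies it to the partially observed problem. So that nothing has to be quoted, the Appendix recalls a proof of the classical product form of the optimal coupling.

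\section{Regime-Switching Diffusions and Schr\"odinger Bridge}\label{sec:setting}

\subsection{Preliminaries}

Let $\mathcal I=\{1,\dots,m\}$ and $E=\mathbb R^d\times\mathcal I$. The reference law $P$ is that of a process $Z_t=(X_t,I_t)$, $0\le t\le T$, where
\[
dX_t=b_{I_t}(t,X_t)\,dt+\sigma_{I_t}(t,X_t)\,dW_t
\]
and $I_t$ jumps from $i$ to $j$ at rate $\lambda_{ij}(t,X_t)$. The dynamics enter only through the transition density, which is assumed to exist:
\[
P(X_T\in dy,\ I_T=j\mid Z_0=z)=r(z,w)\,dy,\qquad w=(y,j).
\]
Let $\rho,\mu\in\mathcal P(E)$ have supports $S_0,S_T$, and let $\Pi(\rho,\mu)$ be the set of their couplings. All functions below are measurable and are considered on these supports only. We write $\eta(h)=\int h\,d\eta$. The relative entropy is $H(\eta\mid\eta')=\eta\bigl(\log\frac{d\eta}{d\eta'}\bigr)$ if $\eta\ll\eta'$, and $+\infty$ otherwise.

\begin{assumption}\label{ass}
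There are constants $0<\rl<\ru<\infty$ such that $\rl\le r\le\ru$ on $S_0\times S_T$.
\end{assumption}

The EOT problem associated with the bridge has cost $c=-\log r$ and reads
\begin{equation}\label{eq:eot}
\inf_{\gamma\in\Pi(\rho,\mu)}\bigl\{\gamma(c)+H(\gamma\mid\rho\otimes\mu)\bigr\}.
\end{equation}
Its solution is described by the operators
\[
Kg(z)=\int r(z,w)g(w)\,\mu(dw),\qquad K^*f(w)=\int r(z,w)f(z)\,\rho(dz).
\]
The next statement is classical \cite{Fortet,Nutz} and is also the starting point of \cite{EKRW}. In it, $P_{0,T}$ denotes the law of $(Z_0,Z_T)$ under $P$.

\begin{proposition}[Product form of the optimal coupling]\label{prop}
Under Assumption~\ref{ass} there are functions $f$ on $S_0$ and $g$ on $S_T$, positive and bounded away from $0$ and $\infty$, such that
\begin{equation}\label{eq:system}
f=1/Kg,\qquad g=1/K^*f.
\end{equation}
The unique minimizer of \eqref{eq:eot} is
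\[
\pi^{\rho,\mu}(dz,dw)=q(z,w)\,\rho(dz)\mu(dw),\qquad q(z,w):=f(z)r(z,w)g(w).
\]
If $H(\rho\otimes\mu\mid P_{0,T})<\infty$, then $\pi^{\rho,\mu}$ is also the unique minimizer of $H(\,\cdot\mid P_{0,T})$ over $\Pi(\rho,\mu)$.
\end{proposition}

\paragraph{Sinkhorn iteration.}
Start from any $g^0>0$ with $\mu(g^0)<\infty$, and set
\begin{equation}\label{eq:sinkhorn}
f^{n+1}=1/Kg^n,\qquad g^{n+1}=1/K^*f^{n+1},\qquad n\ge0.
\end{equation}
The half-step couplings $\pi^{n+1,n}$ and the full-step couplings $\pi^{n+1,n+1}$ are the probability measures given by
\[
\pi^{k,l}(dz,dw)=f^k(z)r(z,w)g^l(w)\,\rho(dz)\mu(dw),\qquad l\in\{k-1,k\}.
\]
We have $\rl\,\mu(h)\le Kh\le\ru\,\mu(h)$ for $h\ge0$, and likewise for $K^*$. Hence each iterate other than $g^0$ is bounded away from $0$ and $\infty$, which makes all the integrals in Section~\ref{sec:proof} finite.

\subsection{Main Result for the Fully Observed Problem}

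\begin{theorem}[Exponential convergence in relative entropy]\label{thm:main}
Let Assumption~\ref{ass} hold and put $\eps=(\rl/\ru)^2\in(0,1)$. Then
\begin{equation}\label{eq:main}
H(\pi^{\rho,\mu}\mid\pi^{n+1,n})\le\frac{(1-\eps)^{2n}}{\eps}\quad(n\ge1),
\qquad
H(\pi^{\rho,\mu}\mid\pi^{n+1,n+1})\le\frac{(1-\eps)^{2n+1}}{\eps}\quad(n\ge0).
\end{equation}
In particular, if $H(\pi^{\rho,\mu}\mid\pi^{1,0})<\infty$, both entropies are at most $C\theta^n$ for all $n\ge0$, with
\[
\theta=(1-\eps)^2,\qquad C=\max\bigl\{1/\eps,\ H(\pi^{\rho,\mu}\mid\pi^{1,0})\bigr\}.
\]
\end{theorem}

\begin{remark}\label{rem:strength}
Theorem~\ref{thm:main} contains \cite[Theorem~2.12]{EKRW}. There $S_0\times S_T$ is compact and $r$ is of class $C^2$ and strictly positive on it, so Assumption~\ref{ass} holds. The condition $\mu(g^0)<\infty$ follows from the hypothesis $H(\pi^{\rho,\mu}\mid\pi^{1,0})<\infty$ made there, since otherwise $f^1$ and $\pi^{1,0}$ would vanish. The Talagrand inequality and the derivatives of $r$ play no role, and the bounds \eqref{eq:main} do not depend on $g^0$. The rate $\theta$ is not optimal: Birkhoff's theorem gives a smaller one.
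\end{remark}

\begin{remark}\label{rem:lift}
Suppose that $\rho\otimes\mu\ll P_{0,T}$, as is the case in \cite{EKRW}. Mixing the reference bridges $P(\,\cdot\mid Z_0,Z_T)$ according to a probability measure $\gamma\sim\rho\otimes\mu$ gives the path law $Q_\gamma=\frac{d\gamma}{dP_{0,T}}(Z_0,Z_T)\,P$. For two such measures $\frac{dQ_\gamma}{dQ_{\gamma'}}=\frac{d\gamma}{d\gamma'}(Z_0,Z_T)$, so $H(Q_\gamma\mid Q_{\gamma'})=H(\gamma\mid\gamma')$. Theorem~\ref{thm:main} therefore holds on path space with the same constants.
\end{remark}

\subsection{Main Result for the Partially Observed Problem}

Suppose now that at time $T$ only the law $\mu_{\mathrm p}\in\mathcal P(\mathbb R^d)$ of $X_T$ is prescribed. The relevant kernel is the density of $X_T$ given $Z_0=z$,
\[
r_{\mathrm p}(z,y)=\sum_{j\in\mathcal I}r\bigl(z,(y,j)\bigr).
\]
Replace $(\mu,r)$ by $(\mu_{\mathrm p},r_{\mathrm p})$ in \eqref{eq:eot} and \eqref{eq:sinkhorn}. Denote the resulting optimal coupling on $E\times\mathbb R^d$ by $\gamma^{\rho,\mu_{\mathrm p}}$, and the Sinkhorn couplings by $\gamma^{k,l}$.

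\begin{theorem}[Exponential convergence with unobserved terminal regime]\label{thm:partial}
Suppose that $\rl\le r_{\mathrm p}\le\ru$ on $S_0\times\operatorname{supp}\mu_{\mathrm p}$, where $0<\rl<\ru<\infty$. Then the conclusions of Theorem~\ref{thm:main} hold with $\gamma^{\rho,\mu_{\mathrm p}}$ and $\gamma^{k,l}$ in place of $\pi^{\rho,\mu}$ and $\pi^{k,l}$. If moreover $\rho\otimes\mu_{\mathrm p}\ll P\circ(Z_0,X_T)^{-1}$, the entropies are unchanged when the couplings are lifted to path space by means of $P(\,\cdot\mid Z_0,X_T)$.
\end{theorem}

For the reasons given in Remark~\ref{rem:strength}, this contains \cite[Theorem~2.21]{EKRW}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section $(S_0,\rho)$ and $(S_T,\mu)$ may be any two probability spaces, and $r$ any measurable function on their product with values in $[\rl,\ru]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
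By \eqref{eq:system}, the density $q$ integrates to $1$ in each variable separately. In particular $1\ge\rl\,\rho(f)\mu(g)$, and so
\begin{equation}\label{eq:lower}
q(z,w)=\frac{r(z,w)}{Kg(z)\,K^*f(w)}\ge\frac{\rl}{\ru^{\,2}\,\mu(g)\rho(f)}\ge\eps .
\end{equation}
Define the relative iterates and their means by
\[
u_n=f^n/f,\qquad v_n=g^n/g,\qquad U_n=\rho(u_n),\qquad V_n=\mu(v_n).
\]
The iteration \eqref{eq:sinkhorn} becomes
\begin{equation}\label{eq:relative}
\frac1{u_{n+1}(z)}=\int q(z,w)v_n(w)\,\mu(dw),\qquad
\frac1{v_{n+1}(w)}=\int q(z,w)u_{n+1}(z)\,\rho(dz).
\end{equation}
Integrating in the remaining variable gives, for $n\ge0$,
\begin{equation}\label{eq:means}
\rho(1/u_{n+1})=V_n,\qquad \mu(1/v_{n+1})=U_{n+1}.
\end{equation}

\emph{Step 1: the means bound the entropy.}
The measure $\pi^{\rho,\mu}$ has marginals $\rho,\mu$ and density $1/(u_k(z)v_l(w))$ with respect to $\pi^{k,l}$. For $k,l\ge1$, Jensen's inequality and \eqref{eq:means} give
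\begin{equation}\label{eq:entropy}
H(\pi^{\rho,\mu}\mid\pi^{k,l})
=\rho\Bigl(\log\frac1{u_k}\Bigr)+\mu\Bigl(\log\frac1{v_l}\Bigr)
\le\log(V_{k-1}U_l)\le U_lV_{k-1}-1 .
\end{equation}

\emph{Step 2: the recursion for the means.}
Write the first equation of \eqref{eq:relative} as
\begin{equation}\label{eq:split}
\frac1{u_{n+1}(z)}=\eps V_n+\int v_n(w)\bigl(q(z,w)-\eps\bigr)\,\mu(dw).
\end{equation}
The right side is an average of $V_n$ and of the values of $v_n$: the weights are nonnegative by \eqref{eq:lower} and have total mass $1$. Let $n\ge1$. Jensen's inequality for $x\mapsto1/x$ yields
\[
u_{n+1}(z)\le\frac{\eps}{V_n}+\int\frac{q(z,w)-\eps}{v_n(w)}\,\mu(dw).
\]
Integrating against $\rho$ and using \eqref{eq:means}, we get $U_{n+1}\le\eps/V_n+(1-\eps)U_n$, that is,
\[
U_{n+1}V_n-1\le(1-\eps)(U_nV_n-1).
\]
In the same way the second equation of \eqref{eq:relative} gives $V_n\le\eps/U_n+(1-\eps)V_{n-1}$, that is,
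\[
U_nV_n-1\le(1-\eps)(U_nV_{n-1}-1).
\]
Finally, \eqref{eq:split} with $n=0$ shows that $u_1\le1/(\eps V_0)$, so $U_1V_0-1\le(1-\eps)/\eps$. By induction,
\[
U_nV_n-1\le\frac{(1-\eps)^{2n}}{\eps}\quad(n\ge1),\qquad
U_{n+1}V_n-1\le\frac{(1-\eps)^{2n+1}}{\eps}\quad(n\ge0).
\]
Inserting these bounds in \eqref{eq:entropy} proves \eqref{eq:main}. The only entropy that \eqref{eq:main} omits is $H(\pi^{\rho,\mu}\mid\pi^{1,0})$, and it is at most $C$ by definition.
\end{proof}

\begin{remark}
For $n\ge1$, the number $U_nV_n-1=\mu(v_n)\mu(1/v_n)-1$ is the $\chi^2$-divergence of $\mu$ with respect to $v_n\mu/V_n$. The inequality proved in Step~2 is thus a case of the known contraction of divergences by a Markov kernel that satisfies Doeblin's condition; see \cite{DLM}. It can be iterated along the nonlinear Sinkhorn map because $\mu(v)\mu(1/v)$ is unchanged when $v$ is replaced by $1/v$.
\end{remark}

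\section{Proof of Theorem~\ref{thm:partial}}\label{sec:partial}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Section~\ref{sec:proof} and the first two parts of the Appendix are valid on arbitrary probability spaces. Apply them to $(S_0,\rho)$, $(\operatorname{supp}\mu_{\mathrm p},\mu_{\mathrm p})$ and the kernel $r_{\mathrm p}$. The statement about path laws follows as in Remark~\ref{rem:lift}, with $(Z_0,X_T)$ in place of $(Z_0,Z_T)$.
\end{proof}

\appendix
\section{Proof of the Product Form of the Optimal Coupling}

The material in this appendix is classical. Existence is proved by Fortet's truncated iteration \cite{Fortet,EP}, which is short for bounded kernels, and optimality by Csisz\'ar's entropy identity \cite{Csiszar}.

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Existence.}
For a positive function $h$ on $S_T$, bounded away from $0$ and $\infty$, let $\Phi h=1/K^*(1/Kh)$. This is a function of the same kind, and $\inf\Phi h\ge(\rl/\ru)\sup\Phi h$. The map $\Phi$ preserves order, and Fubini's theorem gives
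\[
\mu(h/\Phi h)=\rho(Kh/Kh)=1 .
\]
It therefore suffices to find $h$ such that $h\le\Phi h$ everywhere or $h\ge\Phi h$ everywhere. Indeed, $h=\Phi h$ then holds $\mu$-a.e., and $f=1/Kh$, $g=\Phi h$ solve \eqref{eq:system}.

Let $h_0=1$ and $h_{k+1}=\min\{1,\Phi h_k\}$. This sequence is nonincreasing, by induction. If $\sup\Phi h_k\le1$ for some $k$, then $\Phi h_k=h_{k+1}\le h_k$, and we take $h=h_k$. Otherwise $\Phi h_k\ge\rl/\ru$ for all $k$, so $h_k$ decreases to a limit $h\ge\rl/\ru$. By dominated convergence, $h=\min\{1,\Phi h\}\le\Phi h$.

\emph{Optimality.}
By \eqref{eq:system}, $\pi^{\rho,\mu}\in\Pi(\rho,\mu)$. The function $\log q=\log f+\log g-c$ is bounded, so every $\gamma\in\Pi(\rho,\mu)$ satisfies
\[
\gamma(c)+H(\gamma\mid\rho\otimes\mu)=H(\gamma\mid\pi^{\rho,\mu})+\rho(\log f)+\mu(\log g).
\]
The right side is minimal exactly when $\gamma=\pi^{\rho,\mu}$.

\emph{The static bridge.}
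Let $P_0$ be the law of $Z_0$, and let $\ell$ be the product of Lebesgue and counting measure on $E$, so that $P_{0,T}=r\,(P_0\otimes\ell)$. If $H(\rho\otimes\mu\mid P_{0,T})<\infty$, the densities $\alpha=d\rho/dP_0$ and $\beta=d\mu/d\ell$ exist. Every coupling is carried by the set $(S_0\cap\{\alpha>0\})\times(S_T\cap\{\beta>0\})$. On this set $\rho\otimes\mu$ has the positive density $\alpha(z)\beta(w)/r(z,w)$ with respect to $P_{0,T}$. The logarithm of this density is $\rho\otimes\mu$-integrable and $\log r$ is bounded, so $\log\alpha\in L^1(\rho)$ and $\log\beta\in L^1(\mu)$ by Fubini's theorem. Hence, for $\gamma\in\Pi(\rho,\mu)$,
\[
H(\gamma\mid P_{0,T})=\gamma(c)+H(\gamma\mid\rho\otimes\mu)+\rho(\log\alpha)+\mu(\log\beta),
\]
and the two problems have the same minimizer.
\end{proof}

\end{document}
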